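# Stable Approximation of Singular Stochastic Markov Jump Systems with State-Dependent Noise: An Exact Criterion and Doubly Exponential Stiffness

Claude

*Autonomous unpublished manuscript*

*Abstract-* This paper asks which singular Itô systems with Markov jumps are limits of mean square stable normal systems, whose nonsingular leading matrices may depend on the mode. For regular systems of any index and with any diffusion matrices, a single eigenvalue test is shown to be necessary and sufficient. A mean square admissible system passes the test exactly when the noise in its algebraic constraints is nilpotent in every mode. Otherwise the growth rate tends to $+\infty$ along every approximating sequence. If the largest nilpotency index is $h\ge2$, we construct stable approximations at distance $\varepsilon$ whose smallest time constant has order $\varepsilon^{2^{h-2}}$. Under irreducibility, observability and excitation conditions, this doubly exponential order cannot be improved by any perturbation of the coefficient matrices. With a single mode, or without noise in the constraints, order $\varepsilon$ suffices.

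*Index Terms-* Singular stochastic systems; Markov jumps; mean square stability; regularization; matrix inequalities.

## I. Introduction

In circuits, mechanics and process control, a singular system is often an idealization. Some time constants are judged negligible and set to zero, and the corresponding differential equations become constraints [2]. When abrupt structural changes and environmental noise are included, the model takes the form
$$E\,dx(t)=A(r_t)x(t)\,dt+C(r_t)x(t)\,dw(t).\tag{1}$$
Huang and Mao [3] and Zhao and Zhang [1] gave sufficient conditions for (1) to be solvable and mean square stable. Both allow noise in the constraints, and one of the tests in [1] works with the singular system satisfied by the second moments. Necessary and sufficient conditions for well-posedness have since been obtained for systems without Markov switching [4], [5].

These works take the singular model as given. It is natural to try to undo the idealization. Is a mean square admissible system (1) the limit of *any* mean square stable systems with nonsingular leading matrices? If so, how small must the restored time constants be?

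For a deterministic regular pair $(E,A)$ with stable finite eigenvalues, it is enough to replace $E$ by $E-\varepsilon A$. Regularizations of this kind are discussed in [6], and the closure of the set of admissible pairs is used in [7]. Noise changes the answer. The equation $0=-x\,dt+cx\,dw$ has only the zero solution, whereas $e\,dx=-x\,dt+cx\,dw$ is mean square stable only for $e>c^2/2$. Singular perturbation theory treats Itô equations [8], [9] and switched systems [10], but for a prescribed dependence on one small parameter. To our knowledge, neither question has been studied for (1) with arbitrary perturbations allowed.

In this paper, the first question is settled for all regular systems (Theorem 1), and the least growth rate attainable in the limit is computed (Corollary 1). The approximating leading matrices may depend on the mode. For admissible systems the criterion becomes nilpotency of the constraint noise (Theorem 2). For admissible systems with nilpotent constraint noise, we then construct stable approximations whose trajectories converge (Theorem 3). Their time constants have orders
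$$\varepsilon,\ \varepsilon,\ \varepsilon^2,\ \varepsilon^4,\ \varepsilon^8,\ \dots$$
Under Assumption 1 below, every one of these orders is optimal (Theorem 4). For example, there is an admissible system with ten states and ten modes, and with entries of $E,A(i),C(i)$ in $\{0,\pm1\}$, for which every stable normal system within distance $\varepsilon$ has a pole of size at least a constant times $\varepsilon^{-128}$.

Notations: $S=\{1,\dots,N\}$; $S_n^N$: the $N$-tuples of real symmetric $n\times n$ matrices, ordered componentwise, with $\langle P,X\rangle=\sum_i\operatorname{tr}P_iX_i$; $X>0$ ($X\ge0$): positive definite (semidefinite); $\|\cdot\|$: the Euclidean or spectral norm; $\rho(\cdot)$: the spectral radius; $\alpha(\cdot)$: the largest real part of an eigenvalue, equal to $-\infty$ on the zero space; $\mathbb E$: expectation; $f\asymp g$: $f=O(g)$ and $g=O(f)$. We write $A_i=A(i)$ and $C_i=C(i)$.

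## II. Preliminaries

Denote system (1) by $\Sigma$. Here $x\in\mathbb R^n$, $w$ is a scalar Wiener process, and $r_t$ is a Markov chain on $S$, independent of $w$, with generator $\Pi=(\pi_{ij})$. We call $\Sigma$ *regular* if $\det(sE-A_i)\not\equiv0$ for every $i$.

A *normal system* $\Sigma'=(E_i',A_i',C_i')_{i\in S}$ has all $E_i'$ nonsingular. It stands for the equation $dx=\bar A_{r_t}x\,dt+\bar C_{r_t}x\,dw$, where $\bar A_i=E_i'^{-1}A_i'$ and $\bar C_i=E_i'^{-1}C_i'$, driven by the same $w$ and $r_t$. Its moments $X_i=\mathbb E\{xx^T\chi_{\{r_t=i\}}\}$ satisfy $\dot X=\mathcal L'(X)$, with
$$\mathcal L'(X)_i=\bar A_iX_i+X_i\bar A_i^T+\bar C_iX_i\bar C_i^T+\sum_j\pi_{ji}X_j .$$
The *growth rate* is $\lambda(\Sigma')=\alpha(\mathcal L')$, and mean square stability is equivalent to $\lambda(\Sigma')<0$ [11]. Let $d(\Sigma',\Sigma)$ be the largest of the numbers $\|E_i'-E\|$, $\|A_i'-A_i\|$, $\|C_i'-C_i\|$.

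**Definition 1:** $\Sigma$ is *stably approximable* if it is a limit of mean square stable normal systems. Its *limiting growth rate* is
$$\lambda_*(\Sigma)=\lim_{\varepsilon\downarrow0}\ \inf\{\lambda(\Sigma'):\Sigma'\text{ normal},\ d(\Sigma',\Sigma)\le\varepsilon\}\in[-\infty,+\infty].$$

Replacing $A_i'$ by $A_i'-\delta E_i'$ lowers the growth rate by $2\delta$. Hence $\Sigma$ is stably approximable if and only if $\lambda_*(\Sigma)\le0$.

**Lemma 1 [12], [13]:** Let $\mathcal T$ act on tuples of symmetric matrices, possibly of different sizes, by $\mathcal T(X)_i=Q_iX_i+X_iQ_i^T+\mathcal P(X)_i$, where $\mathcal P$ is linear and preserves semidefiniteness. Then:

(i) $e^{t\mathcal T}$ preserves semidefiniteness for $t\ge0$.

(ii) $\alpha(\mathcal T)$ is an eigenvalue of $\mathcal T$ and of its adjoint $\mathcal T^*$, with nonzero semidefinite eigenvectors.

(iii) $\alpha(\mathcal T)<0$ if and only if $\mathcal T(X)<0$ for some $X>0$.

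The following constructions apply to any regular system $(E_i,A_i,C_i)$, singular or not, and we allow $E_i$ to depend on $i$. For $\lambda\in\mathbb R$ put
$$\mathcal M_\lambda(X)_i=A_iX_iE_i^T+E_iX_iA_i^T+C_iX_iC_i^T+E_i\Big(\sum_j\pi_{ji}X_j-\lambda X_i\Big)E_i^T .$$
For a real $\mu$ such that every $B_i=\mu E_i-A_i$ is nonsingular, put
$$F_i=B_i^{-1}E_i,\qquad G_i=B_i^{-1}C_i,\qquad p_{ji}=\pi_{ji}+(2\mu-\lambda)\delta_{ij}.$$
We call such a $\mu$ a *shift for $\lambda$* if all $p_{ii}>0$. Every sufficiently large $\mu$ qualifies. Since $B_i^{-1}A_i=\mu F_i-I$,
$$\mathcal R_\lambda(X)_i:=B_i^{-1}\mathcal M_\lambda(X)_iB_i^{-T}=-F_iX_i-X_iF_i^T+G_iX_iG_i^T+F_i\Big(\sum_jp_{ji}X_j\Big)F_i^T.\tag{2}$$
Whenever $\mathcal R_\lambda$ is used, $\mu$ is a shift for $\lambda$, so Lemma 1 applies. Unlike $\mathcal L'$, this operator remains continuous in the coefficients when the leading matrices become singular.

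**Lemma 2:** $\alpha(\mathcal R_\lambda)<0$ if and only if the system is normal and its growth rate is less than $\lambda$.

**Proof:** By Lemma 1, $\alpha(\mathcal R_\lambda)<0$ means that $\mathcal M_\lambda(X)<0$ for some $X>0$. This forces normality, since $u^TE_i=0$ implies $u^T\mathcal M_\lambda(X)_iu\ge0$. For a normal system with moment operator $\mathcal L$ we have $\mathcal M_\lambda(X)_i=E_i(\mathcal L(X)-\lambda X)_iE_i^T$. Apply Lemma 1 again. ∎

Write $j\to i$ if $j=i$ or $\pi_{ji}>0$.

**Definition 2:** A family $V=(V_i)_{i\in S}$ of subspaces of $\mathbb R^n$ is *invariant* if $G_iV_i\subset V_i$ for all $i$, and $F_iV_j\subset V_i$ whenever $j\to i$.

For invariant families $W\subset V$, the *factor* $U=V/W$ consists of the spaces $U_i=V_i/W_i$. The matrices $G_i$ and $F_i$ induce maps $G_i^U:U_i\to U_i$ and $K_{ij}^U:U_j\to U_i$ for $j\to i$. Put $F_i^U=K_{ii}^U$. In any bases, and omitting the superscripts on the right, define
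$$\mathcal R^U_\lambda(X)_i=-F_iX_i-X_iF_i^T+G_iX_iG_i^T+\sum_{j\to i}p_{ji}K_{ij}X_jK_{ij}^T .$$
Its spectrum does not depend on the bases. We write $V$ for $V/0$. A nonzero factor is *simple* if no invariant family lies strictly between $W$ and $V$. It is *null* if $\sum_i\dim U_i=1$ and all induced maps vanish.

**Lemma 3:** Let $U=V/W$ be a factor.

(i) $\alpha(\mathcal R_\lambda^V)=\max\{\alpha(\mathcal R_\lambda^W),\alpha(\mathcal R_\lambda^U)\}$.

(ii) Let $t\in\mathbb R$. If $X\ge0$ and $\mathcal R^U_\lambda(X)\le tX$, then $(\operatorname{Im}X_i)$ is invariant under the induced maps. If $P\ge0$ and $(\mathcal R^U_\lambda)^*(P)\le tP$, then so is $(\ker P_i)$.

(iii) If $\alpha(\mathcal R_\lambda^U)<0$, then every $-F_i^U$ is Hurwitz.

(iv) Let $U$ be simple and not null, with $\alpha(\mathcal R^U_\lambda)\le0$. Then $\alpha(\mathcal R^U_\nu)<0$ for every $\nu>\lambda$ for which $\mu$ is still a shift.

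**Proof:** (i) In bases adapted to $W\subset V$, all maps are block upper triangular. Thus $\mathcal R_\lambda^W$ is a restriction and $\mathcal R_\lambda^U$ is a quotient of $\mathcal R_\lambda^V$, which gives "$\ge$". If $t$ exceeds the maximum, choose $X^1,X^2>0$ with $(\mathcal R_\lambda^W-t)X^1<0$ and $(\mathcal R_\lambda^U-t)X^2<0$. For small $\theta>0$, a Schur complement gives
$$(\mathcal R_\lambda^V-t)\operatorname{diag}(X^1,\theta X^2)=\begin{bmatrix}(\mathcal R_\lambda^W-t)X^1+O(\theta)&O(\theta)\\O(\theta)&\theta(\mathcal R_\lambda^U-t)X^2\end{bmatrix}<0 .$$
Hence $\alpha(\mathcal R_\lambda^V)<t$.

(ii) For $u\in\ker X_i$,
$$0\ge u^T\mathcal R_\lambda^U(X)_iu=\|X_i^{1/2}G_i^Tu\|^2+\sum_{j\to i}p_{ji}\|X_j^{1/2}K_{ij}^Tu\|^2 .$$
So $u$ is orthogonal to $G_i\operatorname{Im}X_i$ and to every $K_{ij}\operatorname{Im}X_j$. Similarly, for $v\in\ker P_j$ we have $0\ge\|P_j^{1/2}G_jv\|^2+\sum_{i:\,j\to i}p_{ji}\|P_i^{1/2}K_{ij}v\|^2$.

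(iii) Lemma 1 gives $X>0$ with $-F_iX_i-X_iF_i^T<0$.

(iv) Let $\beta=\alpha(\mathcal R_\nu^U)$. Take the eigenvectors $X$ of $\mathcal R^U_\nu$ and $P$ of $(\mathcal R^U_\lambda)^*$ provided by Lemma 1-(ii). By (ii) and simplicity, $X>0$ and $P>0$. Moreover,
$$0\ge\langle P,\mathcal R_\lambda^U(X)\rangle=\beta\langle P,X\rangle+(\nu-\lambda)\sum_i\operatorname{tr}(P_iF_iX_iF_i^T).$$
If $\beta\ge0$, then $\beta=0$ and every $F_i^U=0$. The equation $\mathcal R^U_\nu(X)=0$ then forces all $G_i^U$ and $K_{ij}^U$ to vanish. A simple factor with zero maps is null, a contradiction. ∎

**Remark 1:** The matrix $(\mu E-A)^{-1}E$ is classical [14], and (2) is a stochastic version of the passage to a reciprocal system [15]. The argument in (ii) and (iv) follows the Perron–Frobenius theory of irreducible positive maps [16].

## III. Stable approximation of continuous-time systems

This section first treats arbitrary regular systems and then specializes to the impulse free systems of [1].

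**Theorem 1:** Let $\Sigma$ be regular, let $\lambda\in\mathbb R$, and let $\mu$ be any shift for $\lambda$. The following are equivalent.

(i) $\lambda_*(\Sigma)\le\lambda$.

(ii) $\alpha(\mathcal R_\lambda)\le0$.

(iii) For every $t>0$, the strict LMIs $X_i>0$, $\mathcal M_\lambda(X)_i<tB_iX_iB_i^T$, $i\in S$, are feasible.

(iv) For all $\varepsilon>0$ and $\nu>\lambda$, there are nonsingular $E_i'$ with $\|E_i'-E\|\le\varepsilon$ such that $(E_i',A_i,C_i)$ has growth rate less than $\nu$.

In particular, $\Sigma$ is stably approximable if and only if the operator $\mathcal R_0$, of dimension $n(n+1)N/2$, has no eigenvalue with positive real part.

**Proof:** Lemma 1 gives (ii)$\Leftrightarrow$(iii), and (iv)$\Rightarrow$(i) is immediate. In the other two implications we may take $\nu>\lambda$ so close to $\lambda$ that $\mu$ is a shift for $\nu$.

(i)$\Rightarrow$(ii). There are normal systems converging to $\Sigma$ with growth rates below $\nu$. Lemma 2 and continuity give $\alpha(\mathcal R_\nu)\le0$. Let $\nu\downarrow\lambda$.

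(ii)$\Rightarrow$(iv). Choose a maximal chain of invariant families
$$0=V^0\subset V^1\subset\dots\subset V^q=(\mathbb R^n,\dots,\mathbb R^n).\tag{3}$$
By Lemma 3-(i) and (iv), each factor $U=V^l/V^{l-1}$ is null or satisfies $\alpha(\mathcal R^U_\nu)<0$. We remove the null factors one at a time by rank-one perturbations.

Starting from $\Sigma^0=\Sigma$, we construct systems $\Sigma^l$, all having $\mu$ as a shift for $\nu$, with these properties:

- (a) $\Sigma^l$ differs from $\Sigma$ only in its leading matrices, by at most $l\varepsilon/q$.
- (b) $V^l,\dots,V^q$ are invariant for $\Sigma^l$, and the maps induced on $V^q/V^l$ are those of $\Sigma$.
- (c) $\alpha(\mathcal R_\nu^{V^l})<0$ for $\Sigma^l$.

By Lemma 2, $\Sigma^q$ will then satisfy (iv).

Suppose $\Sigma^{l-1}$ is given. Let $E_i,B_i,F_i,G_i$ now refer to it, and put $W=V^{l-1}$, $V=V^l$. If $V/W$ is not null, take $\Sigma^l=\Sigma^{l-1}$ and use Lemma 3-(i).

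If $V/W$ is null, then $V_i=W_i\oplus\mathbb Rv$ for one $i$, and $V_j=W_j$ for $j\ne i$. Also $G_kV_k\subset W_k$, and $F_kV_j\subset W_k$ whenever $j\to k$. Choose $u\perp W_i$ with $u^Tv=1$. Regard $\mathcal R^V_\nu$ as the restriction of $\mathcal R_\nu$ to
$$\mathcal X_V=\{X\in S_n^N:\operatorname{Im}X_j\subset V_j\text{ for all }j\},$$
and define $\ell(X)=u^TX_iu$ on this space. For $X\in\mathcal X_V$,
$$u^TG_iX_i=0,\qquad u^TF_iX_j=0\quad(j\to i).\tag{4}$$

The operator $\mathcal R^V_\nu$ is triangular with respect to $\mathcal X_W\subset\ker\ell\subset\mathcal X_V$, and its three diagonal parts are as follows.

- On $\mathcal X_W$ it is Hurwitz, by (c).
- Modulo $\mathcal X_W$, an element of $\ker\ell$ has the single component $X_i=yv^T+vy^T$ with $y\in W_i$. The induced map is $y\mapsto-F_iy$, which is Hurwitz by Lemma 3-(iii).
- On the last quotient it is zero, because $\ell\circ\mathcal R_\nu^V=0$ by (4).

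Therefore $0$ is a simple eigenvalue, its eigenvector lies outside $\ker\ell$, and all other eigenvalues have negative real parts.

Now replace $E_i$ by $E_i+\delta B_ivu^T$, with $\delta>0$ small. Then $B_i$ becomes $B_i(I+\mu\delta vu^T)$. With $\hat\delta=\delta/(1+\mu\delta)$, the matrices $F_i$ and $G_i$ become
$$F_i+\hat\delta\,vu^T(I-\mu F_i),\qquad G_i-\mu\hat\delta\,vu^TG_i .$$
Both changes have range in $\mathbb Rv\subset V_i$, so (b) holds. By (4), the new operator $\mathcal R^\delta$ on $\mathcal X_V$ satisfies
$$\ell(\mathcal R^\delta(X))=-2\hat\delta\,\ell(X)+\hat\delta^2\sum_jp_{ji}\,u^TX_ju.\tag{5}$$
The simple eigenvalue $0$ continues to a real eigenvalue $\beta_\delta$, with an eigenvector $X^\delta$ that stays bounded under the normalization $\ell(X^\delta)=1$. Substituting $X^\delta$ into (5) yields $\beta_\delta=-2\delta+O(\delta^2)<0$. The other eigenvalues stay in the open left half-plane. Thus (a) and (c) hold for small $\delta$. ∎

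**Corollary 1:** Let $\Sigma$ be regular. Form a maximal chain (3) using any $\mu$ for which the $B_i$ are nonsingular. If some non-null factor $U$ of the chain has a singular $F_i^U$, then $\lambda_*(\Sigma)=+\infty$. Otherwise $\lambda_*(\Sigma)=\max_U\alpha(\mathcal L^U)$ over the non-null factors, with $\max\emptyset=-\infty$, where
$$\mathcal L^U(X)_i=\bar A_iX_i+X_i\bar A_i^T+\bar C_iX_i\bar C_i^T+\sum_{j\to i}\pi_{ji}\bar K_{ij}X_j\bar K_{ij}^T,$$
$$\bar A_i=\mu I-(F_i^U)^{-1},\qquad\bar C_i=(F_i^U)^{-1}G_i^U,\qquad\bar K_{ij}=(F_i^U)^{-1}K_{ij}^U .$$

**Proof:** Changing $\mu$ to $\mu'$ multiplies $F_i$ and $G_i$ on the left by $(I+(\mu'-\mu)F_i)^{-1}$. This matrix maps every $F_i$-invariant subspace onto itself. So the invariant families, the null factors, the singularity of $F_i^U$ and the operators $\mathcal L^U$ do not depend on $\mu$. Given $\lambda$, we may therefore assume that $\mu$ is a shift for $\lambda$.

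A null factor has $\alpha(\mathcal R^U_\lambda)=0$. A non-null factor with a singular $F_i^U$ has $\alpha(\mathcal R^U_\lambda)>0$, by Lemma 3-(iii) and (iv). For the remaining factors,
$$\mathcal R_\nu^U(X)_i=F_i^U(\mathcal L^U(X)-\nu X)_i(F_i^U)^T,$$
so $\alpha(\mathcal R_\nu^U)<0$ if and only if $\alpha(\mathcal L^U)<\nu$. By Lemma 3-(iv) and continuity, $\alpha(\mathcal R_\lambda^U)\le0$ if and only if $\alpha(\mathcal L^U)\le\lambda$. Now apply Lemma 3-(i) and Theorem 1. ∎

**Corollary 2:** If $\Sigma$ is regular, $E$ is singular and $\det\mathcal M_\lambda\not\equiv0$ as a polynomial in $\lambda$, then $\lambda_*(\Sigma)=+\infty$.

**Proof:** For every real $\lambda\ge\lambda_*(\Sigma)$, Theorem 1 and Lemma 2 give $\alpha(\mathcal R_\lambda)=0$. By Lemma 1-(ii), $\mathcal M_\lambda$ is singular for all such $\lambda$. ∎

**Remark 2:** Up to a constant nonsingular factor, $\mathcal M_\lambda$ is the $\mathcal H$-representation pencil $\mathcal A-\lambda\mathcal E$ of [1, Theorem 1], with $\Pi^T$ in place of $\Pi$ as the forward moment equation requires. That theorem asks this pencil to be admissible, and in particular regular. Hence no regular system with singular $E$ that passes this test is stably approximable.

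**Remark 3:** Mode dependence of $E_i'$ is needed in Theorem 1 even without noise. For $n=1$, $E=0$, $A_1=1$, $A_2=-1$, a common small $E'$ makes one mode grow arbitrarily fast. All negative results of this paper hold a fortiori for a common $E'$.

Next, let $r=\operatorname{rank}E$ satisfy $0<r<n$, and put $m=n-r$. A fixed change of variables and equations gives $E=\operatorname{diag}(I_r,0)$. It alters distances and singular values only by bounded factors. Following [1, Definition 1], $\Sigma$ is *impulse free* if there are nonsingular $M_i,J_i$ with
$$M_iEJ_i=E,\qquad M_iA_iJ_i=\begin{bmatrix}\hat A_i&0\\0&I_m\end{bmatrix},\qquad M_iC_iJ_i=\begin{bmatrix}\hat C_i&H_i\\0&D_i\end{bmatrix}.\tag{6}$$
Here $J_i$ preserves $\ker E$, so it is block lower triangular. If $Q_i$ is its block diagonal part, replacing $(M_i,J_i)$ by $(Q_iM_i,J_iQ_i^{-1})$ preserves the form (6). We may thus assume
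$$J_i=\begin{bmatrix}I&0\\L_i&I\end{bmatrix},\qquad M_iE=E .$$

Write $x=(\xi,\zeta)$ and $\eta=\zeta-L_{r_t}\xi$. In mode $i$ the system reads
$$d\xi=\hat A_i\xi\,dt+(\hat C_i\xi+H_i\eta)\,dw,\qquad 0=\eta\,dt+D_i\eta\,dw,\tag{7}$$
and $\xi$ is continuous. The second equation gives $\eta=0$, whatever $D_i$ is. So $\xi$ solves the *reduced system* $(I,\hat A_i,\hat C_i)$. Denote its moment operator by $\mathcal L_0$ and its growth rate by $\lambda_0$. Then $\Sigma$ is *mean square admissible* in the sense of [1] exactly when it is impulse free and $\lambda_0<0$.

**Theorem 2:** Let $\Sigma$ be impulse free. If every $D_i$ is nilpotent, then $\lambda_*(\Sigma)=\lambda_0$. Otherwise $\lambda_*(\Sigma)=+\infty$. In particular, a mean square admissible system is stably approximable if and only if every $D_i$ is nilpotent.

**Proof:** With $R_i=(\mu I-\hat A_i)^{-1}$, (6) gives, for all $i,j$,
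$$J_i^{-1}F_iJ_j=\begin{bmatrix}R_i&0\\0&0\end{bmatrix},\qquad J_i^{-1}G_iJ_i=\begin{bmatrix}R_i\hat C_i&R_iH_i\\0&-D_i\end{bmatrix}.\tag{8}$$
Hence the family $V_i^s=J_i(\mathbb R^r\times0)$ is invariant, and $\mathcal R^{V^s}_\lambda$ is the operator (2) of the reduced system. The growth rate is continuous at normal systems, so Theorem 1 shows that $\alpha(\mathcal R_\lambda^{V^s})\le0$ if and only if $\lambda_0\le\lambda$.

On the quotient by $V^s$ the operator is $X_i\mapsto D_iX_iD_i^T$, for which $\alpha=\max_i\rho(D_i)^2$. Lemma 3-(i) and Theorem 1 finish the proof. ∎

**Remark 4:** The rank condition $\operatorname{rank}[E,C_i]=\operatorname{rank}E$, under which the LMI criteria in [1, Theorems 2 and 3] are proved, gives $D_i=0$. The systems certified by those criteria are therefore stably approximable.

## IV. Stiffness of stable approximations

Throughout this section, $\Sigma$ is mean square admissible, $0<r<n$, and every $D_i$ is nilpotent. Let $h$ be the least integer such that $D_i^h=0$ for all $i$. Let $P_{ik}$ be the orthogonal projector onto the orthogonal complement of $\ker D_i^{k-1}$ in $\ker D_i^k$.

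**Theorem 3:** There are $\theta_0\in(0,1)$ and $c>0$ with the following property. For $0<\theta\le\theta_0$ and $0<\tau\le\theta^2$, put
$$\tau_1=\tau,\qquad\tau_{k+1}=\theta^{-1}(\theta^4\tau)^{2^{k-1}}\quad(k\ge1),$$
$$T_i=\sum_{k=1}^h\tau_kP_{ik},\qquad E_i'=M_i^{-1}\operatorname{diag}(I_r,-T_i).$$
Then $\|E_i'-E\|\le c\tau$, and $(E_i',A_i,C_i)$ is mean square stable. If $x'$ is its solution from $x_0\in\mathbb R^n$, and $x$ solves (1) with $Ex(0)=Ex_0$, then
$$\mathbb E\int_0^\infty\|x'(t)-x(t)\|^2dt\le c\,\theta\|x_0\|^2 .$$

**Proof:** The bound on $E_i'-E$ follows from $M_iE=E$. Below, all constants are independent of $\theta$ and $\tau$.

Set $z_1=\theta$ and $z_k=\tau_k/\theta$ for $k\ge2$. These numbers decrease, and
$$z_k\le\theta,\qquad\tau_k\le\theta z_k,\qquad z_{k+1}=\theta\tau_kz_k .$$
Let $Z_i=\sum_kz_kP_{ik}$ and $\Gamma_i=(T_iZ_i)^{1/2}$. Since $P_{ik}D_iP_{il}=0$ unless $k<l$, we obtain
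$$\|Z_i^{1/2}\|+\|\Gamma_i^{-1}T_i\|+\|\Gamma_i^{-1}D_iZ_i^{1/2}\|=O(\sqrt\theta).\tag{9}$$

Fix $\Xi>0$ with $\mathcal L_0(\Xi)\le-2I$, and take $X_i=J_i\operatorname{diag}(\Xi_i,Z_i)J_i^T$. By (6), the operator $\mathcal M_0'$ of the new system satisfies
$$M_i\mathcal M_0'(X)_iM_i^T=\begin{bmatrix}\mathcal L_0(\Xi)_i+H_iZ_iH_i^T&H_iZ_iD_i^T+O(1)T_i\\ *&-2\Gamma_i^2+D_iZ_iD_i^T+T_iO(1)T_i\end{bmatrix}.$$
The bounded matrices $O(1)$ come from $\hat A_i\Xi_iL_i^T$ and from the blocks of $\sum_j\pi_{ji}X_j$. Multiply on both sides by $\operatorname{diag}(I,\Gamma_i^{-1})$. By (9), the result is
$$\operatorname{diag}(\mathcal L_0(\Xi)_i,-2I)+O(\sqrt\theta),$$
which is at most $-I$ for small $\theta_0$. As $\Gamma_i^2\ge T_i^2$, it follows that $\mathcal M_0'(X)_i\le-E_i'E_i'^T$. Thus $\mathcal L'(X)\le-I$, which proves stability.

By Lemma 1-(i), $\int_0^\infty e^{t\mathcal L'}(I)\,dt\le X$. The initial moments are at most $\|x_0\|^2I$, so the variable $\eta'=\zeta'-L_{r_t}\xi'$ satisfies
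$$\mathbb E\int_0^\infty\|\eta'\|^2dt\le\|x_0\|^2\sum_i\operatorname{tr}Z_i\le Nm\theta\|x_0\|^2 .$$

The difference $e=\xi'-\xi$ solves $de=\hat A_ie\,dt+(\hat C_ie+H_i\eta')\,dw$ with $e(0)=0$. Fix $P>0$ with $\mathcal L_0^*(P)\le-2I$. By Itô's formula and Young's inequality, the drift of $e^TP_{r_t}e$ is at most $-\|e\|^2+c_1\|\eta'\|^2$. Hence $\mathbb E\int_0^\infty\|e\|^2dt\le c_1\mathbb E\int_0^\infty\|\eta'\|^2dt$. Finally, $x'-x=J_{r_t}(e,\eta')$. ∎

We now show that the repeated squaring in Theorem 3 is forced under the following conditions.

**Assumption 1 (at mode $i$):**

(a) The chain is irreducible, and the matrices $\hat A_j,\hat C_j$, $j\in S$, have no common invariant subspace other than $0$ and $\mathbb R^r$.

(b) $\ker H_j\cap\ker D_j=0$ for every $j$.

(c) $\sum_{j\to i}\operatorname{Im}(L_j-L_i)=\mathbb R^m$.

Condition (b) is observability of $(H_j,D_j)$. Condition (c) says that the jumps into mode $i$ displace the constraint in all directions. For an irreducible chain with $N\ge2$, for $r\ge m$ and for any fixed nilpotent $D_j$, the assumption holds for almost all $\hat A_j,\hat C_j,H_j,L_j$.

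**Theorem 4:** Let Assumption 1 hold at mode $i$, and let $\lambda\in\mathbb R$. There are $c,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every normal $\Sigma'$ with $d(\Sigma',\Sigma)\le\varepsilon$ and $\lambda(\Sigma')<\lambda$ has the following properties for each $k\ge1$ with $D_i^k\ne0$.

(i) At least $\operatorname{rank}D_i^k$ singular values of $E_i'$ are at most $c\,\varepsilon^{2^{k-1}}$.

(ii) $E_i'^{-1}A_i'$ has an eigenvalue with real part at most $-c^{-1}\varepsilon^{-2^{k-1}}$.

**Proof:** Fix a shift $\mu$ for $\lambda$. It remains a shift for systems near $\Sigma$, and $F_j'-F_j$ and $G_j'-G_j$ are $O(\varepsilon)$.

*Step 1. Every nonzero invariant family $V$ of $\Sigma$ satisfies $\sum_{j\to i}V_j=\mathbb R^n$.*

Let $\mathcal Q_j=\{\xi:J_j(\xi,0)\in V_j\}$. By (8), if $J_j(\xi,\eta)\in V_j$ and $j\to l$, then $R_l\xi\in\mathcal Q_l$. In particular $R_l\mathcal Q_l=\mathcal Q_l$, and therefore
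$$J_j(\xi,\eta)\in V_j,\ \ j\to l\quad\Longrightarrow\quad\xi\in\mathcal Q_l.\tag{10}$$
Since the chain is irreducible, all $\mathcal Q_j$ equal one space $\mathcal Q$. By (8), this space is invariant under $R_j$ and $R_j\hat C_j$, hence under $\hat A_j$ and $\hat C_j$. By (a), it is $0$ or $\mathbb R^r$.

Suppose $\mathcal Q=0$. Then (10) gives $V_j=0\times\mathcal Y_j$, and (8) gives $H_j\mathcal Y_j=0$ and $D_j\mathcal Y_j\subset\mathcal Y_j$. Some $\mathcal Y_j$ is nonzero, and it contains a nonzero vector of $\ker D_j$ by nilpotency. This contradicts (b). So $V\supset V^s$, and (c) proves the claim.

*Step 2. A uniform matrix inequality.*

By Lemmas 1 and 2, there is $X>0$ with $\max_j\|X_j\|=1$ and $\mathcal R'_\lambda(X)<0$. We claim that, for small $\varepsilon_0$, there is $a>0$ independent of $\Sigma'$ and $X$ such that $\sum_jp_{ji}X_j\ge aI$.

Otherwise compactness would give a nonzero $\bar X\ge0$ with $\mathcal R_\lambda(\bar X)\le0$ and with $\sum_jp_{ji}\bar X_j$ singular. By Lemma 3-(ii), the ranges of the $\bar X_j$ would form a nonzero invariant family contradicting Step 1.

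From now on write $X,F',G'$ for $X_i,F_i',G_i'$. Then (2) yields
$$G'XG'^T+aF'F'^T\le F'X+XF'^T.\tag{11}$$
Multiply (11) by $\Phi^T$ on the left and $\Phi$ on the right, where $\Phi$ is any matrix with $n$ rows. Taking norms gives
$$\|F'^T\Phi\|\le\tfrac2a\|X\Phi\|,\qquad\|X^{1/2}G'^T\Phi\|^2\le2\|X\Phi\|\,\|F'^T\Phi\|\le\tfrac4a\|X\Phi\|^2.\tag{12}$$

*Step 3. Repeated squaring.*

Let $\Phi_0=J_i^{-T}[0,I_m]^T$. By (8), $F_i^T\Phi_0=0$ and $(G_i^T)^k\Phi_0=\Phi_0(-D_i^T)^k$. Let $\gamma\in(0,1)$. For $1\le k<h$ we construct $\Phi_k$ such that
$$\|\Phi_k-(G_i^T)^k\Phi_0\|\le b_k(\gamma+\varepsilon),\qquad\|X\Phi_k\|\le c_k\,\varepsilon^{2^{k-1}}.\tag{13}$$
The constants do not depend on $\varepsilon$, $\Sigma'$ or $X$, and $b_k$ does not depend on $\gamma$.

Given $\Phi_{k-1}$, put $\Psi=G'^T\Phi_{k-1}$. Then $\|X^{1/2}\Psi\|^2\le s$, where $s$ is a positive constant times $\varepsilon^{2^{k-1}}$. For $k=1$ this follows from (12), since $\|X\|\le1$ and $\|F'^T\Phi_0\|=O(\varepsilon)$. For $k\ge2$ it follows from the last bound in (12) and from (13) for $k-1$.

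Let $P$ be the spectral projector of $X$ for the interval $[0,s/\gamma^2]$, and set $\Phi_k=P\Psi$. Then
$$\|\Psi-\Phi_k\|\le\frac{\gamma}{\sqrt s}\|X^{1/2}\Psi\|\le\gamma,\qquad\|X\Phi_k\|\le\frac{\sqrt s}{\gamma}\|X^{1/2}\Psi\|\le\frac s\gamma .$$
Together with $G'=G_i+O(\varepsilon)$, this proves (13).

*Step 4. The two bounds.*

Let $\sigma$ be the least nonzero singular value occurring among the matrices $(G_i^T)^k\Phi_0$, $k<h$. Fix $\gamma$ and $\varepsilon_0$ so that $b_k(\gamma+\varepsilon_0)\le\sigma/2$ for all these $k$. Then $\|\Phi_ky\|\ge\sigma\|y\|/2$ on a subspace of dimension $\operatorname{rank}D_i^k$. By (12) and (13), both $X$ and $F'^T$ have norm $O(\varepsilon^{2^{k-1}})$ on its image under $\Phi_k$. Since $E_i'=B_i'F'$ with $B_i'$ bounded, the min-max principle gives (i).

It also follows that the least eigenvalue of $X$ is $O(\varepsilon^{2^{k-1}})$. From (11), $aI\le XF'^{-T}+F'^{-1}X$. Taking the trace against $X^{-1}$ gives
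$$a\operatorname{tr}X^{-1}\le2\operatorname{tr}F'^{-1}=2n\mu-2\operatorname{tr}(E_i'^{-1}A_i').$$
This implies (ii) after decreasing $\varepsilon_0$ and increasing $c$. ∎

Any matrix within $\varepsilon$ of $E$ has $m$ singular values at most $\varepsilon$. Together with Theorem 4-(i), this shows that, under Assumption 1 and for fixed $\theta$, Theorem 3 attains the largest possible order for every singular value of $E_i'$ at once.

**Corollary 3:** Let $\kappa(\varepsilon)$ be the infimum of $\max_i\|E_i'^{-1}\|$ over all mean square stable normal systems within distance $\varepsilon$ of $\Sigma$. As $\varepsilon\downarrow0$:

(i) If $h=1$ or $N=1$, then $\kappa(\varepsilon)\asymp\varepsilon^{-1}$.

(ii) If $h\ge2$, then $\kappa(\varepsilon)=O(\varepsilon^{-2^{h-2}})$.

(iii) If $h\ge2$ and Assumption 1 holds at a mode with $D_i^{h-1}\ne0$, then $\kappa(\varepsilon)\asymp\varepsilon^{-2^{h-2}}$.

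**Proof:** Since $E$ is singular, $\kappa(\varepsilon)\ge1/\varepsilon$. Theorem 3 with $\theta=\theta_0$ and $\tau=\varepsilon/c$ gives (ii) and the case $h=1$. Theorem 4 with $\lambda=0$ and $k=h-1$ then gives (iii).

For $N=1$, take $E'=M_1^{-1}\operatorname{diag}(I,-\tau I)J_1^{-1}$. The second equation of (7) becomes $-\tau\,d\eta=\eta\,dt+D_1\eta\,dw$, whose moment operator has the single eigenvalue $-2/\tau$. The new system is a cascade of two stable systems, so it is stable by Lemmas 2 and 3-(i). ∎

**Remark 5:** Informally, a jump moves the constraint and starts a fast transient. The noise passes the transient down the Jordan chain of $D_i$, and at each link its energy is divided by a time constant. Keeping the effect on $\xi$ bounded requires $\tau_k=O(\tau_1\cdots\tau_{k-1})$. Theorem 4 shows that coupling the fast variables, or perturbing $A_i$ and $C_i$, cannot improve the resulting orders. The same repeated squaring occurs in Khachiyan's semidefinite program with exponentially long solutions, analyzed by Pataki and Touzov [17]. In (11), however, the coefficients are unknowns as well as $X$, and the problem is not a semidefinite program.

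## V. Stable approximation of discrete-time systems

Consider $Ex(k+1)=A(r_k)x(k)+C(r_k)x(k)w(k)$. The $w(k)$ are independent, centered, of unit variance, and independent of a Markov chain with transition probabilities $q_{ij}$. Here there is an elementary obstruction, because eigenvalues near infinity are unstable.

**Proposition 1:** Suppose $E$ is singular, and some mode $i$ has $q_{ii}>0$ and $\det(sE-A_i)\not\equiv0$. Then no sufficiently close normal system is mean square stable.

**Proof:** Start in mode $i$ and condition on remaining there. Jensen's inequality gives $\mathbb E\|x(k)\|^2\ge q_{ii}^k\|(E_i'^{-1}A_i')^kx_0\|^2$. Thus stability requires $\rho(E_i'^{-1}A_i')<q_{ii}^{-1/2}$. But $\det(sE_i'-A_i')$ has degree $n$ and converges to a nonzero polynomial of lower degree, so its largest root tends to infinity. ∎

## VI. Illustrative examples

**Example 1:** Take the catalytic cracking model of [1, Example 1], and add a parameter $\sigma$ in the second row of $C_1$. Thus $E=\operatorname{diag}(1,0)$, $\pi_{12}=0.6$, $\pi_{21}=0.5$, and
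$$A_1=\begin{bmatrix}-0.5&0.7\\0.4&0.5\end{bmatrix},\quad C_1=\begin{bmatrix}0.4&0.2\\0.4\sigma&0.5\sigma\end{bmatrix},\quad A_2=\begin{bmatrix}-0.2&0.1\\0.3&0.2\end{bmatrix},\quad C_2=\begin{bmatrix}0.3&0.2\\0&0\end{bmatrix}.$$
We find $(\hat A_1,\hat C_1,D_1)=(-1.06,\,0.24,\,\sigma)$ and $(\hat A_2,\hat C_2,D_2)=(-0.35,\,0,\,0)$. Since $2\hat A_i+\hat C_i^2<0$ in both modes, the system is mean square admissible, and its solutions do not depend on $\sigma$. By Theorem 2, it is stably approximable for $\sigma=0$, while $\lambda_*=+\infty$ for every $\sigma\ne0$.

**Example 2:** Let $m\ge2$, $N=n=m+1$, and $\pi_{ij}=1$ for $i\ne j$. With scalar $\xi$ and $\eta_k=\zeta_k-\chi_{\{r_t=k\}}\xi$, consider
$$d\xi=-\xi\,dt+\eta_1\,dw,\qquad0=\eta_k\,dt+\eta_{k+1}\,dw\ \ (k<m),\qquad0=\eta_m\,dt .$$
The solution is $\xi=e^{-t}\xi(0)$, $\zeta_k=\chi_{\{r_t=k\}}\xi$, and it does not involve $w$.

Here $M_i=I$, $H_i=e_1^T$, and $D_i$ is the upper shift matrix. Also $L_j=e_j$ for $j\le m$ and $L_{m+1}=0$. Assumption 1 holds and $h=m$, so
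$$\kappa(\varepsilon)\asymp\varepsilon^{-2^{n-3}} .$$
For $n=10$ the exponent is $128$. The matrices $E_i'$ of Theorem 3 do not depend on $i$ in this example, so the order is the same if a common leading matrix is required.

Theorem 4 also gives $\det E_i'=O(\varepsilon^{2^{n-2}})$. Therefore a family of normal systems that is polynomial in a parameter, tends to $\Sigma$ as the parameter tends to zero, and is stable for its small positive values must have degree at least $2^{n-2}/n$. In particular, for $n\ge5$ no regularization of the form $E+\varepsilon K_i$ is stable for small $\varepsilon$.

**Example 3:** Let $E=\operatorname{diag}(1,1,0)$ and $\pi_{12}=\pi_{21}=1$, with modes
$$\begin{aligned}1:&\quad dx_1=-x_1\,dt+cx_3\,dw,&&dx_2=x_3\,dt,&&0=x_2\,dt,\\2:&\quad dx_1=-x_1\,dt,&&dx_2=(x_1-x_2)\,dt,&&0=x_3\,dt.\end{aligned}$$
The first mode has index two, and the system satisfies the condition of [1, Lemma 3-(i)]. For $\mu=0$,
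$$F_1=[e_1,\,-e_3,\,0],\qquad G_1=c\,e_1e_3^T,\qquad F_2=[e_1+e_2,\,e_2,\,0],\qquad G_2=0 .$$
Corollary 1 gives $\lambda_*=-2$ for either mode alone, and also for the jump system when $c=0$.

For $c\ne0$, the family $V_1=\operatorname{span}(e_1,e_3)$, $V_2=\operatorname{span}(e_1,e_2)$ is invariant and simple. Indeed, $F_1$ maps $V_2$ bijectively onto $V_1$, and $F_1$ or $G_1$ sends each nonzero vector of $V_1$ to a nonzero multiple of $e_1$, while $F_2e_1$ and $F_2^2e_1$ span $V_2$. Since $F_1e_3=0$, Corollary 1 gives $\lambda_*=+\infty$. So for higher index, finiteness of $\lambda_*$ cannot be decided mode by mode.

## VII. Conclusion

Among regular singular Itô systems with Markov jumps, the limits of mean square stable normal systems with mode-dependent leading matrices are characterized by one eigenvalue test. For admissible systems the test reduces to nilpotency of the constraint noise, a coefficient that has no effect on the solutions of the singular model. Under Assumption 1 at a given mode, the Jordan structure of that coefficient determines the optimal orders of all restored time constants in that mode, and the smallest is doubly exponential in the nilpotency index. Nonregular pencils, approximation with a common leading matrix, and the exact stiffness without Assumption 1 are not settled here.
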